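# Berry–Esseen Bounds for Asymmetric Sequential Monte Carlo that Depend on the Normalizing Constant but Not on the Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In asymmetric Sequential Monte Carlo, particles that pass a survival test and particles that are resampled move with different kernels. For a fixed model, Du proved a central limit theorem and gave a consistent single-run variance estimator. We keep his assumptions: $[0,1]$-valued potentials, two families of kernels generating the same Feynman–Kac flow, and bounded test functions. When the asymptotic variance is positive, we prove a Berry–Esseen bound of the optimal order $N^{-1/2}$ for the studentized estimators. The constant is polynomial in the inverses of the normalizing constant and of the variance, and is otherwise universal. In particular, the number $n$ of steps may grow arbitrarily fast with the number $N$ of particles, provided these two quantities stay bounded below. We studentize with estimators of Chan–Lai type, since Du's estimator can diverge when $n\gg\sqrt N$. When the two families of kernels coincide, we also construct a randomized unbiased estimator of the non-asymptotic variance that costs $O(nN)$ operations instead of $O(nN^2)$.

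## 1 Introduction

Sequential Monte Carlo (SMC) methods approximate a flow of Feynman–Kac measures $\gamma_n$, and their normalizations $\eta_n$, by a system of $N$ interacting particles [DM04]. When the potentials take values in $[0,1]$, one can let each particle survive with probability equal to its potential and resample only the others. The asymmetric algorithm of Du [Du] also moves the two groups with different kernels. Typically the survivors stay in place, and an expensive Markov move is spent only on the replacements.

This scheme is most attractive when there are many small steps. Examples are multilevel splitting on a fine grid, slow tempering of a bounded likelihood, and fine discretization of a killed process. In these examples, refining the model increases $n$, while the normalizing constant $Z=\gamma_n(1)$ stays bounded below. The main theorem of [Du] gives asymptotic confidence intervals for a fixed model as $N\to\infty$. It does not cover refinement, and it gives no rate for the coverage error.

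Single-run variance estimation began with Chan and Lai [CL13]. For multinomial resampling, unbiased estimators are due to Lee and Whiteley [LW18]. Fixed-lag and adaptive versions are studied in [OD19] and [DG19]. Cérou, Héas and Rousset [CHR26] recently treated general second-order averages at a fixed horizon.

On the side of normal approximation, Del Moral and Tindel [DMT05] proved a Berry–Esseen theorem at a fixed horizon, without studentization. With a single mutation kernel, the continuous-time limit of the killing scheme is studied in [CSSV22], and a central limit theorem for Fleming–Viot systems is proved in [DCGR17]. With two kernels, the unbiasedness behind the usual martingale analysis is lost, and every step contributes a remainder.

We show that these remainders can be controlled together, in terms of $Z$ alone. To do so we compute the path of one particle by a backward recursion, in the spirit of the interaction graphs of Graham and Méléard [GM97]. The key observation is that each new particle consulted by this recursion ends it with probability exactly $Z$, whatever has happened before.

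### 1.1 Main results

The model and the estimators are defined in Sections 2 and 3. Our first result strengthens Theorem 1.1 of [Du].

**Theorem 1.1.** *Assume that the potentials are $[0,1]$-valued and that condition* (H) *of Section 2.1 holds. Let $N\ge2$ and $\|f\|_\infty\le1$. Let $(\mu^N,\mu,\hat\sigma,\sigma)$ denote either*
$$(\gamma_n^N(f),\gamma_n(f),\hat\sigma_\gamma,\sigma_\gamma)\quad\text{or}\quad(\eta_n^N(f),\eta_n(f),\hat\sigma_\eta,\sigma_\eta).$$
*There are an absolute constant $a$, and constants $a_q$ depending only on $q$, such that the following hold.*

*(i) For every $q\ge2$,*
$$\|\mu^N-\mu\|_q+\|\hat\sigma^2-\sigma^2\|_q\le\frac{(2/Z)^{a_q}}{\sqrt N},\qquad|\mathbf E\mu^N-\mu|\le\frac{(2/Z)^a}{N}.$$

*(ii) If $\sigma>0$, then*
$$\sup_{x\in\mathbf R}\left|\mathbf P\left(\frac{\sqrt N(\mu^N-\mu)}{\hat\sigma}\le x\right)-\Phi(x)\right|\le\left(\frac{2}{Z(\sigma\wedge1)}\right)^a\frac1{\sqrt N}.$$

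*(iii) The probability of extinction is at most $(1-Z)^N$.*

No mixing or regularity is assumed, and $n$ does not appear in the bounds. Part (iii) improves the $O(1/N)$ estimate of [Du, Lemma C.5].

Theorem 1.2 of [Du] gives an unbiased variance estimator at cost $O(nN^2)$, and that paper reports an unsuccessful search for one of linear cost. A small amount of extra randomness provides one.

**Theorem 1.2.** *In the setting of Theorem 1.1, assume that the two families of kernels coincide and that $N\ge3$. The randomized estimator $V^N$ defined in (4) satisfies*
$$\mathbf EV^N=\operatorname{Var}\gamma_n^N(f),$$
*and is computed online in $O(nN)$ time and $O(N)$ memory. For a fixed model, $NV^N\to\sigma_\gamma^2$ in $\mathbb L^2$ as $N\to\infty$.*

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|_q$ for the $\mathbb L^q(\mathbf P)$ norm, and $\Phi$ for the standard normal distribution function. For a signed measure $\pi$, $|\pi|$ is its variation and $\pi(h)=\int h\,d\pi$. A studentized statistic is set to $0$ when its denominator vanishes.

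## 2 SMC framework

### 2.1 Setting

Let $E_0,\dots,E_n$ be Polish spaces and let $\gamma_0=\eta_0$ be a probability measure on $E_0$. For $p<n$, let $G_p:E_p\to[0,1]$ be measurable, and let $\dot M_{p+1},\mathring M_{p+1}$ be Markov kernels from $E_p$ to $E_{p+1}$. Put $\dot Q_{p+1}=G_p\dot M_{p+1}$ and $\mathring Q_{p+1}=G_p\mathring M_{p+1}$. As in [Du], we assume
$$\gamma_{p+1}:=\gamma_p\dot Q_{p+1}=\gamma_p\mathring Q_{p+1}\quad(p<n),\qquad Z:=\gamma_n(1)>0.\tag{H}$$
Let $\eta_p=\gamma_p/\gamma_p(1)$ and $g_p=\eta_p(G_p)$. Since $Z=\prod_{p<n}g_p$, we have $g_p\ge Z$ and $\sum_p(1-g_p)\le\log(1/Z)$.

### 2.2 Interacting particle system

The particles $X_0^1,\dots,X_0^N$ are independent with law $\eta_0$ and carry the labels $e_0^i=i$. Let $\eta_p^N$ be the empirical measure at step $p$, and set
$$g_p^N=\eta_p^N(G_p),\qquad\gamma_p^N=\Big(\prod_{r<p}g_r^N\Big)\eta_p^N.$$
If $g_p^N=0$ for some $p<n$, the system is *extinct* and all final estimators are set to $0$. Otherwise, independently for each $i$:

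- with probability $G_p(X_p^i)$, draw $X_{p+1}^i\sim\dot M_{p+1}(X_p^i,\cdot)$ and set $e_{p+1}^i=e_p^i$;
- otherwise particle $i$ *dies*: choose $j$ with probability proportional to $G_p(X_p^j)$, draw $X_{p+1}^i\sim\mathring M_{p+1}(X_p^j,\cdot)$ and set $e_{p+1}^i=e_p^j$.

The particles labelled $k$ form *family* $k$. We denote by $\mathcal F_p$ the history up to step $p$, including the genealogy.

### 2.3 Asymptotic variances

Let $Q_{p+1}=g_p\dot Q_{p+1}+(1-g_p)\mathring Q_{p+1}$, and define
$$\varphi_p=\frac{\gamma_p(1)}{Z}\,Q_{p+1}\cdots Q_nf-\eta_n(f).\tag1$$
The asymptotic variances are
$$\sigma_\gamma^2(f)=Z^2\Big[\eta_n(\varphi_n^2)+\sum_{p<n}\eta_p\big(\varphi_p^2-(\dot Q_{p+1}\varphi_{p+1})^2\big)\Big],\qquad\sigma_\eta^2(f)=\frac{\sigma_\gamma^2(f-\eta_n(f))}{Z^2}.\tag2$$
These are formulas (6) and (7) of [Du], written with centered functions. We usually omit the argument $f$.

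## 3 Variance estimations

### 3.1 Asymptotic variance estimators

For each family $k$, put
$$\hat S_k^\eta=\sum_{i:e_n^i=k}\big(f(X_n^i)-\eta_n^N(f)\big),\qquad\hat S_k^\gamma=\hat S_k^\eta+\eta_n^N(f)\sum_{p<n}\ \sum_{i:e_p^i=k}\Big(\frac{G_p(X_p^i)}{g_p^N}-1\Big),$$
and define
$$\hat\sigma_\eta^2=\frac1N\sum_k(\hat S_k^\eta)^2,\qquad\hat\sigma_\gamma^2=\frac{\gamma_n^N(1)^2}{N}\sum_k(\hat S_k^\gamma)^2.\tag3$$
Up to notation and rearrangement, these are the formulas (2.9) and (3.14) that Chan and Lai [CL13] introduced for multinomial resampling. What is new is that they need no correction in the asymmetric scheme, and that their error is bounded in terms of $Z$ and $N$ alone. They are nonnegative and do not use the outcomes of the survival tests.

### 3.2 Comparison with the earlier estimator

Theorem 1.1(i) is false for the estimator of [Du, (14)]. Take $G_p\equiv1$ and identity kernels, so that $Z=1$ and the particles are a motionless i.i.d. sample. Put $r=N/(N-1)$. That estimator then equals the unbiased sample variance of $f$ plus
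$$\Big(nr^{n-1}-\sum_{j=1}^nr^j\Big)\frac1{N(N-1)}\sum_{i\ne j}f(X_0^i)f(X_0^j).$$
The first factor is asymptotic to $n^2/(2N)$ when $1\ll n\ll N$. If $\eta_0(f)\ne0$, the estimator therefore diverges for $\sqrt N\ll n\ll N$, although $\sigma_\gamma^2=\operatorname{Var}_{\eta_0}(f)$.

### 3.3 Unbiased non-asymptotic variance estimator

Suppose that $\dot M_p=\mathring M_p$ for all $p$. Let $\mathcal E_0,\dots,\mathcal E_{n-1}$ be independent standard exponential variables, independent of the particles. Let $i_p$ be the index of the ancestor of $X_n^i$ at step $p$. Set
$$t_p^j=\frac1N\Big[g_p^N\big(1-G_p(X_p^j)\big)+\tfrac12\eta_p^N\big((1-G_p)^2\big)\Big],\qquad x^i=\sum_{p<n}t_p^{i_p},\qquad y^i=\sum_{p<n}\mathcal E_pt_p^{i_p},$$
and
$$V^N=\gamma_n^N(f)^2-\frac{\gamma_n^N(1)^2}{N(N-1)}\sum_{i,j:\,e_n^i\ne e_n^j}f(X_n^i)f(X_n^j)\Big[\exp(y^i+y^j)-(y^i-x^i)-(y^j-x^j)\Big].\tag4$$
Summing over pairs from distinct families is the device of [LW18] and [Du]. The exponential variables turn the pair weights into products. The two subtracted terms have mean zero and cancel the resulting noise to first order.

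## 4 Discussions

**Sharpness.** The order $N^{-1/2}$ in Theorem 1.1(ii) cannot be improved. For $n=0$ and a nondegenerate indicator $f$, the statistic has atoms of that order. Part (iii) is an equality when $n=1$ and $G_0$ is an indicator. This example also shows that $N$ must be large compared with $1/Z$ in general.

**Limitations.** We have not optimized the exponents $a$ and $a_q$. When $Z$ decays exponentially in $n$, as in long filtering problems, Theorem 1.1 is informative only for $n=O(\log N)$. Kernels tuned on the current population are not covered. The estimator $V^N$ can be negative, and we prove its consistency only for a fixed model.

# Appendices

## A Algorithms to compute the variance estimators

For (3), keep one accumulator per family. At step $p$, add $G_p(X_p^i)/g_p^N-1$ to accumulator $e_p^i$ for each $i$.

For (4), let each particle carry the running sums defining $x^i$ and $y^i$ and pass them to its children. At the end, use
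$$\sum_{e_n^i\ne e_n^j}u_iv_j=\sum_iu_i\sum_jv_j-\sum_k\Big(\sum_{e_n^i=k}u_i\Big)\Big(\sum_{e_n^j=k}v_j\Big).$$

| Estimator | Time and memory in [Du] | Time and memory here |
|---|---|---|
| Asymptotic variance | $O(nN)$, $O(nN)$ | $O(nN)$, $O(N)$ |
| Unbiased variance (equal kernels) | $O(nN^2)$, $O(nN)$ | $O(nN)$, $O(N)$ |

## B Backward explorations

### B.1 Construction from independent blocks

Let $\omega=(\omega_1,\dots,\omega_N)$ consist of i.i.d. *blocks*. Block $\omega_i$ contains the following independent variables:

- an initial state $\xi^i\sim\eta_0$;
- uniform variables $W_p^i$ and $U_p^{i,r}$ on $(0,1)$, for $p<n$ and $r\ge0$;
- *pointers* $J_p^{i,r}$, uniform on $[N]$, for $p<n$ and $r\ge1$.

Put $J_p^{i,0}=i$, and realize each Markov kernel as a measurable function of the state and a uniform variable.

The procedure $\mathrm{Eval}(i,p)$ stores its result and returns the stored result if it is called again. The call $\mathrm{Eval}(i,0)$ reads $\xi^i$ and returns $(X_0^i,e_0^i)=(\xi^i,i)$. The call $\mathrm{Eval}(i,p+1)$ does the following for $r=0,1,\dots$

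1. Set $j=J_p^{i,r}$ and call $\mathrm{Eval}(j,p)$.
2. Read $U_p^{i,r}$. If $U_p^{i,r}\ge G_p(X_p^j)$, go to the next $r$.
3. Otherwise, read $W_p^i$ and use it to move $X_p^j$, with $\dot M_{p+1}$ if $r=0$ and with $\mathring M_{p+1}$ if $r\ge1$. Return the result, with label $e_p^j$.

The parent is thus chosen by rejection sampling, and we obtain the system of Section 2.2.

The *exploration of $i$* is the run of $\mathrm{Eval}(i,n)$ started with nothing stored. Almost surely, it terminates if and only if there is no extinction. It then produces the path $X^i=(X_0^i,\dots,X_n^i)$ and its labels. Let $C_i$ be the set of blocks it opens, let $L_i$ be one plus the number of pointers it reads, and let $I_k=\{i:k\in C_i\}$. Note that $e_p^i\in C_i$.

We use three elementary properties.

- The next block to be opened is determined by those already opened. So, given an exploration and its opened blocks, the other blocks are still i.i.d.
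- If two configurations agree outside a set $A$, an exploration is the same in both until it opens a block of $A$. In particular, changing $\omega_k$ leaves $I_k$ unchanged and affects only the explorations of $i\in I_k$.
- Relabelling blocks and pointers by a permutation of $[N]$ preserves the law of $\omega$.

For a path $x$, put $\ell(x)=1+\sum_{p<n}(1-G_p(x_p))$. Let $P$ be the law of the Markov chain started from $\eta_0$ with transitions $\dot Q_{p+1}(x,\cdot)+(1-G_p(x))\eta_{p+1}$. By (H), its marginals are the $\eta_p$.

**Lemma B.1.**

*(a) The extinction probability is at most $(1-Z)^N$.*

*(b) For integers $t\le N/2$, we have $\mathbf P(L_i>t)\le(1-Z/2)^t$ and $\mathbf P(L_i\le t,\ \ell(X^i)>1+4t)\le e^{-t}$.*

*(c) For all integers $t\ge0$, we have $P(\ell>1+4t)\le(1-Z)^t+e^{-t}$. Moreover, $X^1$ can be coupled with a path of law $P$ with failure probability at most $1/(NZ^2)$.*

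*Proof.* The first variable read in a new block $j$ is $\xi^j$. Just before it is read, exactly one call is pending at each level $1,\dots,n$. Each pending call will test its input with an unread variable $U$. If it accepts, it will move the input with an unread variable $W$ and a kernel that is already determined.

Given everything read so far, the probability that all these tests succeed is therefore $\eta_0Q'_1\cdots Q'_n(1)$, where each $Q'_p$ is either $\dot Q_p$ or $\mathring Q_p$. By (H), this equals $Z$. In case of success, the exploration ends without reading another pointer.

On extinction, the exploration of $1$ reads infinitely many pointers, so it almost surely opens all $N$ blocks without a success. This proves (a).

While at most $N/2$ blocks are open, each pointer leads to a new block with conditional probability at least $1/2$. This gives the first bound in (b). Next, let $Y_p$ count the deaths of particle $i$ before step $p$. Since $1-e^{-1}\ge1/2$, the process
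$$\exp\Big(\tfrac12\sum_{r<p}(1-G_r(X_r^i))-Y_p\Big),$$
stopped at extinction, is a supermartingale. As $Y_n<L_i$, Markov's inequality gives the second bound.

For (c), consider the ideal exploration in which every pointer leads to a new independent block, whatever its value. By the argument above, it opens a geometric number $L$ of blocks, with parameter $Z$. By induction on $p$, the replacement candidates at step $p$ are i.i.d. with law $\eta_p$, independently of the caller's past. By (H), the replacement then has law $\eta_{p+1}$. The ideal path thus has law $P$, and the tail bound follows as in (b).

The real and ideal explorations can be made to agree unless a pointer equals $1$ or repeats an earlier value. In the ideal exploration the pointer values are independent of $L$. Hence this event has probability at most $\mathbf E[L(L-1)]/(2N)\le1/(NZ^2)$. ∎

### B.2 Stochastic bounds

Fix any $K\ge2/Z$. From now on, $a$ and $b$ are absolute constants and $a_q$ depends only on $q$. They may change from line to line, and powers of $K$ absorb numerical factors.

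An event is *negligible* if its probability is at most $K^{a_q}N^{-q}$ for every $q$. For $y$ a fixed power of $N$, we write $Y\lesssim y$ if, off a negligible event, $|Y|\le yY'$ with $\|Y'\|_q\le K^{a_q}$ for every $q$. All such bounds are uniform in the particle indices.

Let $\omega'$ be an independent copy of $\omega$. Let $\omega^B$ be obtained from $\omega$ by substituting $\omega'_k$ for $\omega_k$ for all $k\in B$, and put $\Delta_kY=Y(\omega)-Y(\omega^{\{k\}})$. We use four rules.

- **(R1)** A union of $N^b$ negligible events is negligible. Bounds $\lesssim$ can be added, multiplied, and averaged over particle indices.
- **(R2)** If $Y\lesssim y$ and $|Y|\le(KN)^b$ everywhere, then $\|Y\|_q\le K^{a_q}y$.
- **(R3)** If $Y\lesssim1$, then $\{|Y|>K^{-b}N^{1/8}\}$ is negligible.
- **(R4)** If $Y$ takes values in a Euclidean space, $|Y|\le(KN)^b$ and $\Delta_kY\lesssim y$ for all $k$, then $Y-\mathbf EY\lesssim\sqrt N\,y$.

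The first three follow from the inequalities of Hölder, Minkowski and Markov. For the last, apply Burkholder's Hilbert-space inequality [Bur88] to the Doob martingale. For $q\ge2$ and in any dimension, it gives
$$\|Y-\mathbf EY\|_q\le(q-1)\Big(\sum_k\|\Delta_kY\|_q^2\Big)^{1/2}.$$

### B.3 The dependence graph

Let $w_r=N\wedge(|C_r|+\ell(X^r))$, with $w_r=N$ if the exploration of $r$ does not terminate. Define
$$\bar C_r=\bigcup_{|B|\le2}C_r(\omega^B),\qquad\lambda_r=\max_{|B|\le2}w_r(\omega^B).$$
Write $k\sim l$ if some $\bar C_r$ contains both $k$ and $l$. In particular $k\sim k$, and $r\sim k$ whenever $r\in I_k$. Put
$$\Lambda_i=\sum_{k\sim i}\sum_{r\sim k}\lambda_r.$$

**Lemma B.2.** *If the variables $(Y_j)$ are equivariant under relabelling and $Y_j\lesssim y$, then $\sum_{j\sim k}|Y_j|\lesssim y$. Moreover, $\Lambda_i\lesssim1$.*

*Proof. Step 1: sizes.* By Lemma B.1, $\|w_r\|_q\le K^{a_q}$. The exploration of $r$ in $\omega^B$ is unchanged if $B$ is replaced by $B\cap C_r(\omega^B)$. Since $\omega^B$ has the law of $\omega$,
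$$\mathbf E\lambda_r^q\le\sum_{|B|\le2}\mathbf E\big[\mathbf 1_{B\subset C_r}w_r^q\big]\le3\,\mathbf Ew_r^{q+2}.$$
A set $B$ changes the exploration only if it contains some $k\in C_r(\omega)$. Its other element then matters only if it lies in $C_r(\omega^{\{k\}})$. So there are at most $1+\lambda_r+\lambda_r^2$ distinct explorations, and $|\bar C_r|\le3\lambda_r^3\lesssim1$.

*Step 2: influence.* Let $\bar I_k=\{r:k\in\bar C_r\}$. The set $\bar C_r$ can be found by opening pairs $(\omega_l,\omega'_l)$ one at a time, going through the explorations in the configurations $\omega^B$ in a fixed order.

Take independent uniform indices $r_1,\dots,r_q$ and set $A_0=\{k\}$. At stage $t$, run this search from $r_t$ until it ends or is about to open a pair in $A_{t-1}$. Call the latter event a hit. Add the opened indices to $A_{t-1}$ to obtain $A_t$.

Given the past, the pairs outside $A_{t-1}$ are i.i.d. By relabelling, a uniform $r$ satisfies $\mathbf E[\mathbf 1_{l\in\bar C_r}|\bar C_r|^j]=\mathbf E|\bar C_1|^{j+1}/N$ for each $l$. Hence
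$$\mathbf E\big[\mathbf 1_{\rm hit}|A_t|^j\mid\text{past}\big]\le2^j|A_{t-1}|^{j+1}\,\mathbf E|\bar C_1|^{j+1}/N.$$
If all the $r_t$ lie in $\bar I_k$, every stage is a hit. Iterating backwards from $t=q$ gives
$$\mathbf E|\bar I_k|^q\le\prod_{j=0}^{q-1}2^j\,\mathbf E|\bar C_1|^{j+1},$$
so $|\bar I_k|\lesssim1$.

*Step 3: sums over neighbours.* We have $\deg(k)\le|\bar I_k|\max_{r\in\bar I_k}|\bar C_r|$. The $q$-th moment of this maximum is at most $\mathbf E\sum_{r\in\bar I_k}|\bar C_r|^q=\mathbf E|\bar C_1|^{q+1}$. Thus $\deg(k)\lesssim1$.

Put $\tilde Y_j=N\wedge(|Y_j|/y)$. By relabelling,
$$\mathbf E\max_{j\sim k}\tilde Y_j^q\le\mathbf E\sum_{j\sim k}\tilde Y_j^q=\mathbf E[\deg(1)\tilde Y_1^q].$$
With (R1)–(R3), this proves the first claim. Applying it twice to $(\lambda_r)$ proves the second. ∎

### B.4 The empirical measure of the paths

Let $P_N=N^{-1}\sum_i\delta_{X^i}$, where we omit every $i$ whose exploration does not terminate or has $\ell(X^i)>N$. Off a negligible event, nothing is omitted. Put $\Pi=P_N-P$.

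**Proposition B.3.**

*(a) Let $h$ map paths to a Euclidean space of any dimension, with $|h|\le K^b\ell$. Then $\Pi(h)\lesssim N^{-1/2}$. This remains true if $h$ is random and determined by the exploration of a given index $i$.*

*(b) If $H$ is deterministic and $|H(x,x')|\le K^b\ell(x)\ell(x')$, then $\Pi^{\otimes2}(H)\lesssim N^{-1}$.*

*Proof.* Let $P^1=\mathbf EP_N$. Lemma B.1 and the Cauchy–Schwarz inequality give
$$|P^1-P|(\ell)\le K^aN^{-1/2}.\tag5$$
Also $|\Delta_kP_N|(\ell)\le2\Lambda_k/N$. Rule (R4) now proves (a) for deterministic $h$.

For random $h$, form $\omega^*$ by replacing the blocks in $C_i$ with fresh copies. Then $\omega^*$ has the law of $\omega$ and is independent of the exploration of $i$. So the deterministic case and (R2) apply conditionally to $\Pi^*(h)$.

Only the explorations that meet $C_i$ are affected, and they have the same roots in both configurations. Therefore
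$$N|P_N-P_N^*|(\ell)\le\Lambda_i+\sum_{k\in C_i}\ \sum_{j\in I_k(\omega^*)}w_j(\omega^*)\lesssim1.\tag6$$
For the last bound, condition on $C_i$ and use Minkowski's inequality and Lemma B.2. This completes (a).

For (b), we may take $H$ symmetric. Exchangeability and (6) with $i=1$ give
$$\mathbf E[(P_N\otimes\Pi)(H)]=(P^1\otimes(P^1-P))(H)+O(K^a/N).$$
Hence, by (5),
$$\mathbf E\,\Pi^{\otimes2}(H)=(P^1-P)^{\otimes2}(H)+O(K^a/N)=O(K^a/N).$$

Now resample block $k$, and call the result $\Pi'$. Write $\pi=\Pi'-\Pi=\pi_+-\pi_-$, where $\pi_-$ and $\pi_+$ are the old and new contributions of the indices in $I_k$. Then
$$\Pi'^{\otimes2}(H)-\Pi^{\otimes2}(H)=2(\pi_+\otimes\Pi')(H)-2(\pi_-\otimes\Pi)(H)-((\pi_++\pi_-)\otimes\pi)(H).$$
Part (a), applied to $H(X^j,\cdot)/\ell(X^j)$, gives $\Pi(H(X^j,\cdot))\lesssim N^{-1/2}$. By Lemma B.2, $(\pi_-\otimes\Pi)(H)\lesssim N^{-3/2}$. The variable $(\pi_+\otimes\Pi')(H)$ has the same law, and the last term is $\lesssim N^{-2}$. Rule (R4) concludes. ∎

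## C Proofs

We treat both cases of Theorem 1.1 together, with $\iota=1$ for $\gamma$ and $\iota=0$ for $\eta$. Write $\hat S_k$ for the corresponding family sum, and put
$$c=\eta_n(f),\quad c^N=\eta_n^N(f),\quad\rho=\gamma_n^N(1)/Z,\quad D=c^N-c\rho^{-\iota},\quad V=\frac1N\sum_k\hat S_k^2,\quad s=\sigma/Z^\iota.$$
In the absence of extinction,
$$\mu^N-\mu=(Z\rho)^\iota D,\qquad\hat\sigma^2=(Z\rho)^{2\iota}V.\tag7$$

### C.1 Family summaries

Summarize family $k$ by $\zeta_k=(\alpha_k,(m_{k,p})_{p\le n},(d_{k,p})_{p<n})$, where
$$\alpha_k=\sum_{i:e_n^i=k}f(X_n^i),\qquad m_{k,p}=\#\{i:e_p^i=k\},\qquad d_{k,p}=\sum_{i:e_p^i=k}(1-G_p(X_p^i)).$$
Put $|\zeta|=|\alpha|+\max_pm_p+\sum_pd_p$ and $\nu=N^{-1}\sum_k\delta_{\zeta_k}$. For signed measures on summaries, put $\|\pi\|=\int(1+|\zeta|^2)\,d|\pi|$. Let $\nu^i$ and $\nu^{ij}$ be the values of $\nu$ in $\omega^{\{i\}}$ and $\omega^{\{i,j\}}$.

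**Lemma C.1.** *We have $|\zeta_k|\lesssim1$ and $\|\nu\|\lesssim1$. Off a negligible event, for all $i\ne j$,*
$$\|\nu^i-\nu\|\vee\|\nu^{ij}-\nu^j\|\le20\Lambda_i^3/N,$$
*and $\nu^{ij}=\nu^i+\nu^j-\nu$ if $i$ and $j$ have no common neighbour.*

*Proof.* Discard the negligible event that some $\omega^B$ with $|B|\le2$ has extinction or a path with $\ell>N$. In each remaining configuration, family $k$ involves only indices $r\sim k$, so $|\zeta_k|\le3\sum_{r\sim k}\lambda_r$. Switching block $i$ between two such configurations changes $\zeta_k$ only for $k\sim i$. There are at most $\Lambda_i$ such families, and each has $|\zeta_k|\le3\Lambda_i$. The claims follow. ∎

The vector $\theta=(\theta_*,(\theta_p)_{p<n})=(c^N,(1-g_p^N)_{p<n})$ is the $\nu$-mean of $(\alpha,d)$. We have $\hat S_k=S(\zeta_k,\theta)$ and $D=D(\theta)$, where
$$S(\zeta,\theta)=\alpha-\theta_*m_n+\iota\theta_*\sum_{p<n}\frac{m_p\theta_p-d_p}{1-\theta_p},\qquad D(\theta)=\theta_*-c\Big(\frac Z{\prod_p(1-\theta_p)}\Big)^\iota.$$
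Consider the convex set
$$\Theta=\Big\{\theta:\ |\theta_*|\le1,\ 0\le\theta_p<1,\ \prod_p(1-\theta_p)\ge1/K\Big\}.$$
On $\Theta$ we have $1-\theta_p\ge1/K$ and $\sum_p\theta_p\le\log K$. Hence every partial derivative $\partial$ in $\theta$ of order $0$, $1$ or $2$ satisfies
$$|\partial S(\zeta,\theta)|\le K^b|\zeta|,\qquad|\partial D(\theta)|\le K^b.\tag8$$
These bound the differentials with respect to the $\ell^1$ norm of $\theta$, with no dependence on $n$.

### C.2 Martingales

**Proposition C.2.** *We have*
$$|D|+|\rho-1|+|V-s^2|\lesssim N^{-1/2}.$$
*Moreover, there is a centered variable $\mathcal M$ with $|\mathcal M|\le(KN)^b$ such that*
$$D-\mathcal M/N\lesssim N^{-1},\qquad|\mathbf E\mathcal M^2/N-s^2|\le K^aN^{-1/2}.$$

*Proof. Step 1: linearization.* Let $\varepsilon_p=g_p^N/g_p-1$. Apply Proposition B.3(a) to the vector $((1-G_p(x_p))/g_p)_{p<n}$ and to the sum of its coordinates. This gives
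$$\sum_p\varepsilon_p^2\lesssim N^{-1},\qquad\sum_p\varepsilon_p\lesssim N^{-1/2}.\tag9$$
In particular, $\max_p|\varepsilon_p|\le1/2$ off a negligible event. Since $\rho=\prod_p(1+\varepsilon_p)$, we get $\rho-1\lesssim N^{-1/2}$ and $1-\rho^{-1}-\sum_p\varepsilon_p\lesssim N^{-1}$.

Put $u_n=f-c$ and $u_p=\iota c(G_p/g_p-1)$ for $p<n$. Define
$$F(x)=\sum_{p\le n}u_p(x_p),\qquad S_k=\sum_{p\le n}\ \sum_{j:e_p^j=k}u_p(X_p^j).$$
Then $|F|\le K^b\ell$ and $P(F)=0$. Off a negligible event, $N^{-1}\sum_kS_k=\Pi(F)$. Consequently
$$D-\frac1N\sum_kS_k\lesssim N^{-1},\qquad D\lesssim N^{-1/2}.\tag{10}$$

*Step 2: remainders.* Let $\varphi_p$ be given by (1), with $f-(1-\iota)c$ in place of $f$. Put $\psi_p=\dot Q_{p+1}\varphi_{p+1}$ and $h_p=\mathring Q_{p+1}\varphi_{p+1}$. By (H), these three functions are $\eta_p$-centered. They satisfy $|\varphi_p|\le K$ and $|\psi_p|,|h_p|\le KG_p$. From (1),
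$$\varphi_n=u_n,\qquad\varphi_p=u_p+\psi_p+(1/g_p-1)h_p.\tag{11}$$

Let $\delta_p=1/g_p^N-1/g_p$. Off a negligible event, $\delta_p=-\varepsilon_p/g_p+O(K\varepsilon_p^2)$ for all $p$. Proposition B.3(b) with $H(x,x')=\sum_p(1-G_p(x_p))h_p(x'_p)/g_p^2$, together with (9), gives
$$\sum_p\delta_p\,\eta_p^N(h_p)\lesssim N^{-1}.\tag{12}$$

For any deterministic functions $v_p$ with $|v_p|\le K$, we also have
$$\sum_p\delta_p\sum_{j:e_p^j=k}v_p(X_p^j)\lesssim N^{-1/2}.\tag{13}$$
Indeed, for fixed $j$, consider the vector $\big(\sum_p(\varepsilon_p/g_p)\mathbf 1_{e_p^j=k}v_p(X_p^j)\big)_{k\in[N]}$. It has the form $\Pi(h)$, where $|h|\le K^3\ell$ and $h$ is determined by the exploration of $j$. Its norm is thus $\lesssim N^{-1/2}$. Sum over $j\sim k$ by Lemma B.2, and use (9) for the quadratic terms.

Finally, we claim that
$$\sum_p(1-g_p^N)\,|\eta_p^N(h_p)|\lesssim N^{-1/2}.\tag{14}$$
By Cauchy–Schwarz, the left side is at most $N^{-1}\sum_i\ell(X^i)|\Pi(h^{(i)})|$, where
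$$h^{(i)}(x)=\Big(h_p(x_p)\sqrt{(1-G_p(X_p^i))/\ell(X^i)}\Big)_{p<n}.$$
This vector has norm at most $K$, so Proposition B.3(a) applies.

*Step 3: one martingale per family.* Let $\tau$ be the first $p<n$ such that $g_p^N<g_p/2$ or $\max_i\sum_{r\le p}(1-G_r(X_r^i))>N$, and let $\tau=n$ if there is none. The event $\{\tau<n\}$ is negligible.

Put $A_p^k=\sum_{j:e_p^j=k}\varphi_p(X_p^j)$. For $p<\tau$,
$$\mu_p^{ik}:=\mathbf E\big[\mathbf 1_{e_{p+1}^i=k}\,\varphi_{p+1}(X_{p+1}^i)\mid\mathcal F_p\big]=\mathbf 1_{e_p^i=k}\,\psi_p(X_p^i)+(1-G_p(X_p^i))\beta_p^k,$$
where
$$\beta_p^k=\frac1{Ng_p^N}\sum_{j:e_p^j=k}h_p(X_p^j),\qquad\sum_k|\beta_p^k|\le K.$$
Summing over $i$ and using (11),
$$\mathbf E[A_{p+1}^k\mid\mathcal F_p]=A_p^k-\sum_{j:e_p^j=k}(u_p-\delta_ph_p)(X_p^j).$$
Define
$$\mathcal M_k=A_0^k+\sum_{p<\tau}\big(A_{p+1}^k-\mathbf E[A_{p+1}^k\mid\mathcal F_p]\big)=A_\tau^k+\sum_{p<\tau}\ \sum_{j:e_p^j=k}(u_p-\delta_ph_p)(X_p^j),$$
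and $\mathcal M=\sum_k\mathcal M_k$. These variables are centered. Before $\tau$ we have $|\delta_p|\le K^2((1-g_p)+(1-g_p^N))$, so they are bounded by $(KN)^b$. By (10), (12) and (13),
$$S_k-\mathcal M_k\lesssim N^{-1/2},\qquad D-\mathcal M/N\lesssim N^{-1}.\tag{15}$$

*Step 4: second moments.* Martingale increments are orthogonal, and the particles move independently given $\mathcal F_p$. Hence
$$\frac1N\mathbf E\sum_k\mathcal M_k^2=\mathbf E\Big[\sum_{p\le\tau}\eta_p^N(\varphi_p^2)-\frac1N\sum_{p<\tau}\sum_i\sum_k(\mu_p^{ik})^2\Big],$$
$$\frac1N\mathbf E\mathcal M^2=\mathbf E\Big[\sum_{p\le\tau}\eta_p^N(\varphi_p^2)-\frac1N\sum_{p<\tau}\sum_i\Big(\sum_k\mu_p^{ik}\Big)^2\Big].$$
The quantities $\sum_k(\mu_p^{ik})^2$ and $(\sum_k\mu_p^{ik})^2$ differ from $\psi_p(X_p^i)^2$ by at most
$$3K(1-G_p(X_p^i))\max_k|\beta_p^k|\quad\text{and}\quad3K(1-G_p(X_p^i))\,|\eta_p^N(h_p)|/g_p^N,$$
respectively. After summing over $p$ and averaging over $i$, both errors are $\lesssim N^{-1/2}$. For the first, use $|\beta_p^k|\le K^2\Lambda_k/N$ and (R3). For the second, use (14).

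Up to these errors, both integrands equal $P_N(\Psi)$ off a negligible event, where
$$\Psi(x)=\varphi_n(x_n)^2+\sum_{p<n}(\varphi_p^2-\psi_p^2)(x_p).$$
By (11), $|\varphi_p^2-\psi_p^2|\le K^b((1-G_p)+(1-g_p))$. Thus $|\Psi|\le K^b\ell$, and both integrands are bounded by $(KN)^b$ everywhere. By (2), $P(\Psi)=s^2$. In particular $s^2\le K^b$. Proposition B.3(a) and (R2) now give
$$\Big|\frac1N\mathbf E\sum_k\mathcal M_k^2-s^2\Big|+\Big|\frac1N\mathbf E\mathcal M^2-s^2\Big|\le K^aN^{-1/2}.\tag{16}$$

*Step 5: the variance estimator.* We have $S_k=S(\zeta_k,\theta^\circ)$ for the deterministic point $\theta^\circ=(c,(1-g_p)_p)\in\Theta$. Let $V_0=N\wedge N^{-1}\sum_kS_k^2$, set to $0$ on extinction.

By (8) and Lemma C.1, $S_k\lesssim1$ and $\Delta_iV_0\lesssim N^{-1}$. So $V_0-\mathbf EV_0\lesssim N^{-1/2}$ by (R4). By (15), (16) and (R2), $|\mathbf EV_0-s^2|\le K^aN^{-1/2}$. Lastly,
$$\hat S_k-S_k=(c-c^N)m_{k,n}+\iota\sum_{p<n}\ \sum_{j:e_p^j=k}\Big[(c^N-c)\Big(\frac{G_p}{g_p}-1\Big)+c^N\delta_pG_p\Big](X_p^j).$$
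This is $\lesssim N^{-1/2}$, by (13), $c^N-c\lesssim N^{-1/2}$ and $|\zeta_k|\lesssim1$. Hence $V-V_0\lesssim N^{-1/2}$. ∎

### C.3 A normal approximation criterion

The next lemma is a consequence of a theorem of Lachièze-Rey and Peccati, which builds on the method of Chatterjee [Cha08].

**Lemma C.3.** *Let $Y(\omega)$ be bounded, with standard deviation $v>0$. Suppose that, for every $j$,*
$$\|\Delta_jY\|_6\le\kappa N^{-1/2},\qquad\Big\|\sum_{i\ne j}|\Delta_i\Delta_jY|\Big\|_6\le\kappa N^{-1/2}.$$
*Then the Kolmogorov distance between $(Y-\mathbf EY)/v$ and the standard normal law is at most $C(\kappa/v)^3N^{-1/2}$, where $C$ is an absolute constant.*

*Proof.* Scale so that $\kappa=1$. Then $v\le1$ by the Efron–Stein inequality. For $\chi(x)=x$ or $\chi(x)=|x|$, put
$$\Upsilon_\chi=\frac12\sum_{A\subsetneq[N]}\frac1{\binom N{|A|}(N-|A|)}\sum_{j\notin A}\Delta_jY\ \chi\big(Y(\omega^A)-Y(\omega^{A\cup\{j\}})\big).$$
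Theorem 4.2 of [LRP17] applies to square-integrable functions of independent variables. After bounding the variances of conditional expectations by the full variances, it shows that the distance is at most
$$v^{-2}\sum_\chi\sqrt{\operatorname{Var}\Upsilon_\chi}+v^{-3}\sum_j\|\Delta_jY\|_6^3.$$
The last sum is at most $N^{-1/2}$.

The weight of $A$ equals $\int_0^1u^{|A|}(1-u)^{N-1-|A|}du$. So $2\Upsilon_\chi$ is a convex combination, over $A\subset[N]$, of the sums
$$\sum_jy_j\chi(z_j),\qquad y_j=\Delta_jY,\quad z_j=Y(\omega^{A\setminus\{j\}})-Y(\omega^{A\cup\{j\}}).$$
It suffices to show that each such sum has variance $O(1/N)$.

Apply the Efron–Stein inequality to the pairs $(\omega_i,\omega'_i)$. A superscript $(i)$ will mean that pair $i$ is resampled. The change of the term $j=i$ has $\mathbb L^2$ norm at most $2/N$. The change of a term $j\ne i$ is at most
$$|y_j-y_j^{(i)}|\,|z_j|+|y_j^{(i)}|\,|z_j-z_j^{(i)}|.\tag{17}$$
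Put $r_{ij}=\sqrt N|y_j-y_j^{(i)}|$ for $j\ne i$, $r_{ii}=0$, and $\tilde z_j=\sqrt N|z_j|$. Each row sum and each column sum of $(r_{ij})$ is distributed as $\sqrt N$ times one of the sums in the hypothesis. These sums, and the $\tilde z_j$, therefore have $\mathbb L^6$ norm at most $1$. By Cauchy–Schwarz and $xy\le x^2+y^2$,
$$\sum_i\Big(\sum_jr_{ij}\tilde z_j\Big)^2\le\sum_i\Big(\sum_jr_{ij}\Big)^3+\sum_j\tilde z_j^4\sum_ir_{ij}.$$
By Hölder's inequality, the right side has expectation at most $2N$. So the first part of (17) contributes $O(1/N)$ to the variance.

For the second part, exchange pair $i$ with its copy, which replaces $y_j^{(i)}$ by $y_j$. Up to signs, the $z_j$ are the first differences of $Y$ at $\omega^A$. The same argument therefore applies with the roles of $y$ and $z$ reversed. ∎

### C.4 Proof of Theorem 1.1

Part (iii) is Lemma B.1(a).

For (i), take $K=2/Z$. We have $|\mu^N-\mu|\le2$. We also have
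$$\sum_{p<n}\sum_i\Big|\frac{G_p(X_p^i)}{g_p^N}-1\Big|\le2N\sum_{p<n}\Big(\frac1{g_p^N}-1\Big)\le\frac{2N}{\gamma_n^N(1)},$$
so $\hat\sigma^2\le16N$. The moment bounds follow from (7), Proposition C.2 and (R2). In the same way,
$$\|\mu^N-\mu-Z^\iota\mathcal M/N\|_2\le K^a/N.\tag{18}$$
Since $\mathbf E\mathcal M=0$, this gives the bias bound.

For (ii), take $K=2/(Z(\sigma\wedge1))$, so that $s\ge1/K$. Let $T$ be the studentized statistic clipped to $[-N,N]$. Off a negligible event, the clipping is inactive and $T=\sqrt ND/\sqrt V$. Proposition C.2 and (R2) give $\|T-\mathcal M/(s\sqrt N)\|_2\le K^aN^{-1/2}$, and then
$$|\mathbf ET|+\big|\sqrt{\operatorname{Var}T}-1\big|\le K^aN^{-1/2}.\tag{19}$$
We may assume that the right side is at most $1/2$, since otherwise the claim is trivial.

It remains to bound the differences of $T$. For a probability measure $\pi$ on summaries, let $\theta(\pi)$ be the $\pi$-mean of $(\alpha,d)$, and put
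$$V(\pi)=\pi\big(S(\cdot,\theta(\pi))^2\big),\qquad\Xi(\pi)=D(\theta(\pi))/\sqrt{V(\pi)}.$$
The map $\theta(\cdot)$ is linear, with $|\theta(\pi)|_{\ell^1}\le\|\pi\|$. Let $\mathcal H$ be the convex hull of $\nu$ and all the $\nu^i$ and $\nu^{ij}$. Off a negligible event, the following hold.

- In every configuration $\omega^B$ with $|B|\le2$, we have $T=\sqrt N\,\Xi(\nu)$, $\rho\ge1/2$ and $V\ge3s^2/4$. By convexity, $\theta(\mathcal H)\subset\Theta$.
- The diameter of $\mathcal H$ is at most $N^{-1/2}$, by Lemma C.1 and (R3).
- By (8), $V(\cdot)$ is $K^b(1+\|\nu\|)$-Lipschitz on $\mathcal H$. By (R3), it is therefore at least $s^2/2$ there.

By (8) and the chain rule, the first two differentials of $\Xi$ on $\mathcal H$ are then bounded, in the norm $\|\cdot\|$, by $\Gamma=K^b(1+\|\nu\|)^b\lesssim1$. Lemma C.1 gives
$$|\Delta_jT|\le20\,\Gamma\Lambda_j^3N^{-1/2},\qquad|\Delta_i\Delta_jT|\le40\,\Gamma\Lambda_j^3N^{-1/2}.$$
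If $i$ and $j$ have no common neighbour, then $\nu,\nu^i,\nu^j,\nu^{ij}$ are the vertices of a parallelogram. In that case,
$$|\Delta_i\Delta_jT|\le400\,\Gamma\Lambda_i^3\Lambda_j^3N^{-3/2}.$$
At most $\Lambda_j$ indices share a neighbour with $j$. Hence
$$|\Delta_jT|+\sum_{i\ne j}|\Delta_i\Delta_jT|\lesssim N^{-1/2}.$$
By (R2), Lemma C.3 applies with $\kappa=K^a$. By (19), undoing the centering and scaling costs at most $K^aN^{-1/2}$ in Kolmogorov distance. Undoing the clipping changes $T$ only on a negligible event. This proves (ii). ∎

### C.5 Proof of Theorem 1.2

The costs are established in Appendix A.

*Unbiasedness.* Fix $p$, and abbreviate $g=g_p^N>0$ and $G^j=G_p(X_p^j)$. Given $\mathcal F_p$, particle $i$ has parent $j$ with probability
$$\pi_{ij}=G^j\Big(\mathbf 1_{i=j}+\frac{1-G^i}{Ng}\Big),$$
and then moves with the common kernel. Since $g\sum_i\pi_{ij}=G^j$, the estimator $\gamma_n^N(f)$ is unbiased.

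For $j\ne j'$, subtracting the diagonal terms gives
$$g^2\sum_{i\ne i'}\pi_{ij}\pi_{i'j'}=G^jG^{j'}\Big(1-\frac{g(2-G^j-G^{j'})}N-\frac{\sum_i(1-G^i)^2}{N^2}\Big)=G^jG^{j'}(1-t_p^j-t_p^{j'}).\tag{20}$$
Here $0\le t_p^j\le1/N$, so the last factor is positive.

Let $i_r$ and $j_r$ now denote the ancestors of particles $i$ and $j$ of step $p$. For bounded $H$, define
$$\mathcal U_p(H)=\frac{\gamma_p^N(1)^2}{N(N-1)}\sum_{e_p^i\ne e_p^j}H(X_p^i,X_p^j)\prod_{r<p}\frac1{1-t_r^{i_r}-t_r^{j_r}},$$
with $\mathcal U_p=0$ after extinction. Particles of distinct families have distinct parents, so (20) yields
$$\mathbf E[\mathcal U_{p+1}(H)\mid\mathcal F_p]=\mathcal U_p(Q_{p+1}^{\otimes2}H).$$
Both sides vanish if $g_p^N=0$. Since $\mathbf E\,\mathcal U_0=\eta_0^{\otimes2}$, we obtain $\mathbf E\,\mathcal U_n(f\otimes f)=\gamma_n(f)^2$.

Finally, $\mathbf E\exp(t\mathcal E_p)=1/(1-t)$ for $t<1$, and $\mathbf E\mathcal E_p=1$. Therefore
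$$\mathbf E[V^N\mid\mathcal F_n]=\gamma_n^N(f)^2-\mathcal U_n(f\otimes f),$$
whose expectation is $\operatorname{Var}\gamma_n^N(f)$.

*Consistency.* Fix the model. We have $0\le y^i\le N^{-1}\sum_p\mathcal E_p$. So the bracket in (4) equals $1+x^i+x^j$, up to an error whose maximum over pairs is $O(N^{-2})$ in $\mathbb L^2$. Using $x^i\le n/N$, the identity of Appendix A and Lemma C.1, we get, in $\mathbb L^2$,
$$NV^N=\gamma_n^N(1)^2\Big[\frac1N\sum_k\alpha_k^2-(c^N)^2-2c^N\sum_if(X_n^i)x^i\Big]+o(1).$$
By Lemma C.1 and (R4), $N^{-1}\sum_k\alpha_k^2$ has bounded mean and vanishing variance.

The other quantities on the right are bounded and converge in probability to constants. For the last sum, this follows from Theorem 1.1(i) applied to the model whose particles carry their ancestral lines. That model satisfies (H) because its two kernels coincide.

Thus $\operatorname{Var}(NV^N)\to0$. Moreover, $\mathbf E[NV^N]=N\operatorname{Var}\gamma_n^N(f)\to\sigma_\gamma^2$ by (16) and (18). ∎
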